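# The smallest pilot sample for distribution-free sample size determination in multiclass, high-dimensional classification

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how large a pilot sample must be to determine the training sample size that gives a distance-based classifier prespecified misclassification rates. We assume no model for the populations and no limit law for the classifier. We show that $m$ pilot observations suffice to forecast the misclassification rates at sample size $N$ if and only if $N=o(m\log R)$, where $R\le m$ is an effective rank. When $N/m\to\infty$ within this range, the minimax forecast error is $R^{-\{1+o(1)\}m/(2N)}$. It is attained by an explicit estimator, which extends the Good–Toulmin method from counts to arbitrary real-valued sums. We then give a two-stage procedure that ensures prespecified rates for all classes with an asymptotically minimal number of observations. Finally, we show that no two-stage procedure can do so when the pilot sample is of order $N/\log R$.

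**Keywords** Analytic continuation · Distance-based classifier · HDLSS · Learning curve · Sample size determination · Two-stage procedure

## 1 Introduction

In high-dimension, low-sample-size (HDLSS) studies, variables are cheap and labelled observations are expensive. An experimenter therefore wants to learn from a small pilot sample how many observations will make a classifier accurate enough. Cross-validation does not answer this question, since it describes only the sample size already at hand.

Let $\pi_1,\dots,\pi_k$ be $p$-variate populations with unknown means $\boldsymbol\mu_i$ and covariance matrices $\boldsymbol\Sigma_i$. The number $k\ge2$ is fixed and $p$ is arbitrary. Write $\overline{\boldsymbol x}_{in}$ and $\boldsymbol S_{in}$ for the mean and the unbiased covariance matrix of $n$ independent observations from $\pi_i$. The scale-adjusted distance-based classifier (Chan and Hall 2009; Aoshima and Yata 2014) assigns an individual $\boldsymbol x_0$ to a class minimizing
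$$
Y_i(\boldsymbol x_0|n_i)=\|\boldsymbol x_0-\overline{\boldsymbol x}_{in_i}\|^2-\operatorname{tr}(\boldsymbol S_{in_i})/n_i. \tag{1}
$$
Let $\Delta_{ij}=\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2$ and $\Delta=\min_{i\ne j}\Delta_{ij}>0$. Let $\lambda$ be the largest eigenvalue of all the $\boldsymbol\Sigma_i$. With $\boldsymbol x_i\sim\pi_i$, put
$$
\rho=\max_{i\neq j}\frac{(\boldsymbol\mu_i-\boldsymbol\mu_j)^T\boldsymbol\Sigma_i(\boldsymbol\mu_i-\boldsymbol\mu_j)}{\Delta_{ij}^2},\qquad
\tau^2=\max_{i,j}E\big[\{(\boldsymbol x_i-\boldsymbol\mu_i)^T\boldsymbol\Sigma_j(\boldsymbol x_i-\boldsymbol\mu_i)\}^2\big].
$$
Note that $\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)\le\tau$.

Aoshima and Yata (2014) determined sample sizes under three assumptions. Their (A-i) is a linear model whose factors have bounded fourth moments and behave as independent variables up to order four. Their (A-ii) requires that $\lambda^2/\operatorname{tr}(\boldsymbol\Sigma_i^2)\to0$ and that all $\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)$ have the same order. Their (A-iii) requires that $\rho\to0$. A normal approximation then gives sizes $C_i$ of order $\operatorname{tr}(\boldsymbol\Sigma_i^2)/\Delta_L^2$, where $\Delta_L$ is a known lower bound for $\Delta$. In favourable cases their two-stage procedure needs a pilot only slightly larger than $C_i^{1/2}$.

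Without (A-i), the normal approximation and the guarantee both fail (see Sect. 5). The misclassification rates then depend on an unknown mixture of laws of sums. We work instead with the class $\mathcal P(N,R)$ of all populations satisfying

**(B-i)** $\rho\le K$;  **(B-ii)** $\tau\le KN\Delta^2$;  **(B-iii)** $\lambda^2\le KN\Delta^2/R$.

Here $K$ is a fixed, sufficiently large constant and $R$ is an integer not exceeding the pilot size $m$. All limits are taken as $R\to\infty$.

**Remark 1** Under (A-i), $\tau=O\{\max_i\operatorname{tr}(\boldsymbol\Sigma_i^2)\}$. The same holds for elliptical populations with bounded kurtosis. When $N$ has the order of $\operatorname{tr}(\boldsymbol\Sigma_i^2)/\Delta^2$, one may take for $R$ the smaller of $m$ and the effective rank $\operatorname{tr}(\boldsymbol\Sigma_i^2)/\lambda^2$. Thus (A-ii) gives $R\to\infty$. The class also contains mixtures and sparse count data.

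Aoshima and Yata (2019) treated strongly spiked eigenvalues by transforming the data, again through asymptotic normality. In practice, learning curves are often extrapolated by fitting a parametric curve (Mukherjee et al. 2003; Viering and Loog 2023). Kong and Valiant (2018) estimated the risk of the best linear predictor from too few observations to learn it. Their classification results assume a Gaussian logistic model.

The work closest to ours in method concerns unseen species. Good and Toulmin (1956) gave an estimator that is unbiased under Poisson sampling. Orlitsky et al. (2016) showed that the range of prediction is $m\log m$; see also Valiant and Valiant (2016). Polyanskiy and Wu (2019) found the minimax error $m^{-m/N}$ for fixed $N/m\ge2$, up to logarithms, by complex analysis. We borrow the idea of analytic continuation from this literature. There the statistics are independent counts. Here they are real-valued sums with an arbitrary drift and arbitrary jumps, and they are dependent because all individuals share one training sample. We know of no earlier distribution-free forecast for (1) with $N/m\to\infty$.

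In Sect. 2, we construct the forecast and give a finite-sample bound. In Sect. 3, we determine the minimax error and the range of a pilot sample. In Sect. 4, we give the two-stage procedure and show that its pilot size cannot be reduced. In Sect. 5, we work out an example. Proofs are in Sect. 6.

## 2 Forecast of misclassification rates

Let $\boldsymbol n=(n_1,\dots,n_k)$ and $n_{\min}=\min_in_i$. For $\boldsymbol x_0\in\pi_c$, let $e_c(\boldsymbol n)$ be the misclassification rate of (1). Put
$$
V_j=\frac{Y_j(\boldsymbol x_0|n_j)-Y_c(\boldsymbol x_0|n_c)}{\Delta_{cj}},\qquad e_c(\boldsymbol n;\gamma)=P\Big(\min_{j\ne c}V_j\le\gamma\Big).
$$
Note that $E(V_j)=1$. For small $\gamma>0$, the rate $e_c(\boldsymbol n;\gamma)$ exceeds $e_c(\boldsymbol n)$ only by counting near ties as errors.

### 2.1 Construction of the forecast

Take pilot observations $\boldsymbol x_{i1},\dots,\boldsymbol x_{im}$ from each $\pi_i$. Choose an integer $2\le m_0<m/3$ and numbers $t\ge2$, $\ell\ge0$ and $\gamma\in(0,1/2]$. We consider sizes
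$$
m\le n_i\le t(m-3m_0),\qquad i=1,\dots,k. \tag{2}
$$
Write $\iota=\sqrt{-1}$. For real $\theta$ and $\operatorname{Re}\zeta>0$, define
$$
f_\zeta(\theta)=1-\frac{2t\sin(\theta/2)}{t\zeta\sin(\theta/2)+\iota\cos(\theta/2)},\qquad
w(\zeta)=\frac{2/t}{\zeta^2-t^{-2}}\exp\{\ell(\zeta-t^{-1})+\zeta^2-t^{-2}\}.
$$
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. On $\mathbb R^{k-1}$, define $F$ and its Fourier transform $\widehat F$ by
$$
F(\boldsymbol v)=\prod_{j\ne c}\{\chi(2v_j/\gamma)-\chi(\gamma v_j/2)\}=\int e^{\iota\boldsymbol\omega^T\boldsymbol v}\widehat F(\boldsymbol\omega)\,d\boldsymbol\omega .
$$

**(Step 1)** From the first $m_0$ observations of each class, calculate
$$
\begin{aligned}
D_{cj}&=\|\overline{\boldsymbol x}_{cm_0}-\overline{\boldsymbol x}_{jm_0}\|^2-\operatorname{tr}(\boldsymbol S_{cm_0}+\boldsymbol S_{jm_0})/m_0,\\
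g_i(\boldsymbol x,\boldsymbol x')&=(\boldsymbol x-\overline{\boldsymbol x}_{im_0})^T(\boldsymbol x'-\overline{\boldsymbol x}_{im_0})-\operatorname{tr}(\boldsymbol S_{im_0})/m_0 .
\end{aligned}
$$
For $\boldsymbol\omega=(\omega_j)_{j\ne c}$, put $b_j=\omega_j/D_{cj}$, $b_c=-\sum_{j\ne c}b_j$ and $\theta_i=-2b_ig_i/n_i$.

**(Step 2)** Generate independent Poisson variables $M_i$ with means $n_i/t$. If some $M_i>m-2m_0$ or some $D_{cj}\le0$, set $\widehat e_c(\boldsymbol n)=1$ and stop. Otherwise put
$$
\Psi(\boldsymbol x)=\exp\Big\{\iota\sum_{i}b_iY_i(\boldsymbol x|m_0)\Big\}\prod_{i=1}^k\prod_{l=1}^{M_i}f_\zeta\{\theta_i(\boldsymbol x,\boldsymbol x_{i,2m_0+l})\},\qquad
\widehat G_{\boldsymbol\omega}(\zeta)=\frac1{m_0}\sum_{l=m_0+1}^{2m_0}\Psi(\boldsymbol x_{cl}).
$$

**(Step 3)** Let $\widehat e_c(\boldsymbol n)$ be the point of $[0,1]$ nearest to
$$
1-\frac1{2\pi}\operatorname{Re}\iint\widehat F(\boldsymbol\omega)\,w(1+\iota y)\,\widehat G_{\boldsymbol\omega}(1+\iota y)\,dy\,d\boldsymbol\omega. \tag{3}
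$$

**Remark 2** The family $f_\zeta$ is the main device. At $\zeta=1/t$ it equals $1+t(e^{\iota\theta}-1)$, a Good–Toulmin factor that imitates a sample $t$ times larger. Products of these factors can have a huge variance. On the line $\operatorname{Re}\zeta=1$, however, $|f_\zeta(\theta)|=1$ for all $\theta$ simultaneously. Moreover, the expectation of the product is bounded on the whole right half-plane. We therefore estimate on that line and continue analytically to $1/t$.

### 2.2 Accuracy of the forecast

Let
$$
\eta=\frac{m}{m_0^2}+\frac{\rho}{m_0}+\frac{\lambda^2}{m\Delta^2}+\frac{\tau}{m_0^2\Delta^2}+\frac{\tau^2}{m^3\Delta^4}.
$$
We have the following theorem.

**Theorem 1** *There is a constant $K_0$, depending only on $k$ and $\chi$, such that for all populations with $\tau<\infty$ and all $\boldsymbol n$ satisfying (2),*
$$
e_c(\boldsymbol n)-\varepsilon_1-\varepsilon_3\ \le\ \widehat e_c(\boldsymbol n)\ \le\ e_c(\boldsymbol n;\gamma)+\varepsilon_1+\varepsilon_2+\varepsilon_3 .
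$$
*Here*
$$
\varepsilon_1=K_0\{\log(1/\gamma)\}^{k-1}e^{-\ell/t},\qquad \varepsilon_2=K_0\gamma^2\Big(1+\rho+\frac{\tau}{n_{\min}\Delta^2}\Big),
$$
*and $\varepsilon_3\ge0$ is a random variable with $E(\varepsilon_3)\le K_0\gamma^{-3}(t^{3/2}e^{\ell}\eta^{1/2}+\eta^{1/4})$.*

From now on we take $m_0=\lceil m/\log m\rceil$. Since $R\le m$, we have
$$
\eta=O\{(\log R)^3/R\}\quad\text{uniformly on }\mathcal P(N,R)\text{ when }N\le m\log R. \tag{4}
$$

**Remark 3** The proof uses only inner products, so Theorem 1 holds in a separable Hilbert space. Hence the squared Euclidean distance may be replaced by any dissimilarity of negative type, such as the $\ell_1$ distance or a squared kernel distance. The quantities $\Delta,\lambda,\rho,\tau$ then refer to the embedded populations.

## 3 Range of a pilot sample

In this section $n_1=\cdots=n_k=N\ge m$, and we write $e_1(N)$ for $e_1(\boldsymbol n)$. For a class $\mathcal P$, define the minimax error
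$$
\mathcal R_\gamma(\mathcal P)=\inf_{\widehat e}\ \sup_{\mathcal P}\ E\big\{\operatorname{dist}\big(\widehat e,\,[e_1(N),e_1(N;\gamma)]\big)\big\}.
$$
The infimum is over all randomized functions of the pilot samples.

### 3.1 Minimax error of the forecast

Let
$$
L=\frac{m\log R}{2N}.
$$

**Theorem 2** *Assume that $N/m\to\infty$.*

*(i) If $L\to\infty$ and $\gamma=e^{-2L}$, then*
$$
\mathcal R_\gamma\{\mathcal P(N,R)\}=e^{-\{1+o(1)\}L}=R^{-\{1+o(1)\}m/(2N)},
$$
*and the forecast (3) attains this rate.*

*(ii) If $L=O(1)$, then $\liminf\mathcal R_\gamma\{\mathcal P(N,R)\}>0$ for every sequence $\gamma\to0$.*

**Corollary 1** *There is a sequence $\gamma\to0$ with $\mathcal R_\gamma\{\mathcal P(N,R)\}\to0$ if and only if $N=o(m\log R)$.*

**Remark 4** The lower bounds hold a fortiori for the loss $|\widehat e-e_1(N)|$. The upper bound holds for that loss whenever the $V_j$ have uniformly bounded densities near zero, since the interval then has length $O(e^{-2L})$.

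### 3.2 Role of the factor model

One may ask whether the short range comes from relaxing (A-iii) to (B-i). The next theorem shows that removing (A-i) alone limits the range to $m\log m$.

**Theorem 3** *Let $k=2$, $\gamma\le1/2$ and $\liminf N/(m\log m)>0$. Let $\mathcal P_0$ be the subclass of $\mathcal P(N,\lfloor m^{3/4}\rfloor)$ in which $\boldsymbol\mu_1=\boldsymbol 0$, $\boldsymbol\mu_2$ is a known unit vector, $\rho=0$, and $\operatorname{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)\ge N/K$ for all $i,j$. Then $\liminf\mathcal R_\gamma(\mathcal P_0)>0$.*

The members of $\mathcal P_0$ satisfy (A-ii) and (A-iii). By Corollary 1, the order $m\log m$ is exact for this subclass.

## 4 Sample size determination

Let $\alpha_1,\dots,\alpha_k\in(0,1/2)$ be prespecified. We call sample sizes $\boldsymbol C=(C_1,\dots,C_k)$ *$\epsilon$-sufficient* if $e_i(\boldsymbol C;\epsilon)\le\alpha_i-\epsilon$ for all $i$.

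### 4.1 Two-stage procedure

Choose $t\ge4$ with $t=o(\log R)$, and put
$$
\ell=(\log R)/4,\qquad \gamma=t/\log R. \tag{5}
$$

1. Take $m$ pilot observations from each $\pi_i$. Consider all $\boldsymbol n$ whose entries are positive multiples of $m$ not exceeding $tm/2$. Among those with $\widehat e_i(\boldsymbol n)\le\alpha_i$ for all $i$, let $\boldsymbol N=(N_1,\dots,N_k)$ minimize the total size. If there is none, stop and issue no guarantee.
2. Otherwise take $N_i$ new observations from each $\pi_i$ and classify by (1) with these observations.

**Theorem 4** *Fix $\epsilon>0$.*

*(i) Uniformly on $\mathcal P(tm,R)$, the probability that the procedure enters the second stage with $e_i(\boldsymbol N)>\alpha_i+\epsilon$ for some $i$ tends to zero.*

*(ii) Let $\boldsymbol C$ be any $\epsilon$-sufficient sizes such that $m=o(C_{\min})$, $\max_iC_i\le tm/4$, and the populations belong to $\mathcal P(C_{\min},R)$. With probability tending to one, the procedure enters the second stage and*
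$$
\sum_{i=1}^k(m+N_i)\le\sum_{i=1}^kC_i+2km=\{1+o(1)\}\sum_{i=1}^kC_i .
$$

Thus, up to an arbitrarily small slack, the procedure costs no more than the best such allocation chosen with full knowledge of the populations. A suitable $t$ exists as soon as $m\log R/\max_iC_i\to\infty$.

**Remark 5** The procedure uses neither $\Delta_L$ nor a Bonferroni division of $\alpha_i$ among the competing classes. It does need a lower bound $R$ for the effective rank. Replacing $R$ by a fixed power $R^a$, $0<a<1$, leaves the order of the range unchanged. We have not optimized constants or studied numerical performance.

### 4.2 Necessity of the pilot size

Consider any procedure that, from the pilot samples, either stops or selects sizes $N_i\ge m$ for (1).

**Theorem 5** *Let $k=2$, $N=o(m^2)$ and $m=O(N/\log R)$. There are $\alpha_1,\alpha_2\in(0,1/2)$ and $\epsilon>0$ such that every procedure satisfies*
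$$
\sup P\{\text{it selects }\boldsymbol N\text{ with }e_1(\boldsymbol N)>\alpha_1+\epsilon\}+\sup P(\text{it stops})\ge1-o(1).
$$
*The first supremum is over $\mathcal P(N,R)$. The second is over those members for which $(N,N)$ is $\epsilon$-sufficient.*

## 5 Example

Let $k=2$ and $\Delta=p^{1/4}$. Let an observation from $\pi_i$ be $\boldsymbol\mu_i+s^{1/2}\boldsymbol z$, where $\boldsymbol z\sim N_p(\boldsymbol 0,\boldsymbol I_p)$ and, independently, $s=4$ with probability $1/4$ and $s=0$ otherwise. Then $\boldsymbol\Sigma_i=\boldsymbol I_p$, and (A-ii) and (A-iii) hold.

Take $n_1=n_2\sim vp/\Delta^2$. Given the scale $s$ of $\boldsymbol x_0$, the variable $V_j$ converges in distribution to $N(1,8s/v)$. Hence both misclassification rates converge to $\Phi\{-(v/32)^{1/2}\}/4$, where $\Phi$ is the standard normal distribution function.

The normal approximation with $\Delta_L=\Delta$ prescribes $v=8z_\alpha^2$, where $\Phi(-z_\alpha)=\alpha$. For $\alpha=0.01$ it gives $v\approx43$ and an actual rate of about $0.03$, whereas $v\approx98$ is needed. For $\alpha=0.1$ it gives $v\approx13$, whereas $v\approx2.1$ suffices.

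Here $\tau=O(p)$ and we may take $R=m$. Theorem 4 gives a valid guarantee at the correct total size for both values of $\alpha$. It does so without knowledge of the model, from a pilot with $p^{1/2}/\log p\ll m\ll p^{1/2}$.

## 6 Proofs

We write $a\lesssim b$ when $a$ is at most a constant multiple of $b$. In Sect. 6.1 the constant depends only on $k$ and $\chi$.

Let $\boldsymbol d_{in}=\overline{\boldsymbol x}_{in}-\boldsymbol\mu_i$ and
$$
U_{in}=\|\boldsymbol d_{in}\|^2-\frac{\operatorname{tr}(\boldsymbol S_{in})}{n}=\sum_{l\ne l'}\frac{(\boldsymbol x_{il}-\boldsymbol\mu_i)^T(\boldsymbol x_{il'}-\boldsymbol\mu_i)}{n(n-1)}.
$$
Then
$$
Y_i(\boldsymbol x|n)=\|\boldsymbol x-\boldsymbol\mu_i\|^2-2(\boldsymbol x-\boldsymbol\mu_i)^T\boldsymbol d_{in}+U_{in},\qquad E(U_{in}^2)=\frac{2\operatorname{tr}(\boldsymbol\Sigma_i^2)}{n(n-1)}. \tag{6}
$$
In particular,
$$
E(V_j^2)\lesssim1+\rho+\tau/(n_{\min}\Delta^2). \tag{7}
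$$

### 6.1 Proof of Theorem 1

We begin with two lemmas.

**Lemma 1** *(a) For $\operatorname{Re}\zeta>0$, the function $f_\zeta(\theta)$ is analytic in $\zeta$, with $\operatorname{Re}(1-f_\zeta)\ge0$ and $|1-f_\zeta|\le2/\operatorname{Re}\zeta$.*

*(b) $1-f_{1/t}(\theta)=t(1-e^{\iota\theta})$.*

*(c) For $\zeta=1+\iota y$, we have $f_\zeta(0)=1$ and $|f_\zeta|=1$. The derivatives in $\theta$ satisfy $|f_\zeta'|\lesssim t(2+|y|)^2$ and $|f_\zeta''|\lesssim t^2(2+|y|)^4$.*

*Proof* If $\sin(\theta/2)=0$, then $f_\zeta=1$. Otherwise $1-f_\zeta=2/\{\zeta+\iota t^{-1}\cot(\theta/2)\}$. This gives (a). It also gives (b), since $2/\{1+\iota\cot(\theta/2)\}=1-e^{\iota\theta}$.

For (c), put $Q=t\sin(\theta/2)+\iota\{ty\sin(\theta/2)+\cos(\theta/2)\}$, so that $f_\zeta=-\overline Q/Q$. We have $|\sin(\theta/2)|\le|Q|$ and $|\cos(\theta/2)|\le(1+|y|)|Q|$. Hence $|Q|\ge1/(2+|y|)$. Also $|Q'|$ and $|Q''|$ are at most $t(2+|y|)$. The bounds follow by differentiation. □

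**Lemma 2** *If $G$ is analytic and $|G|\le1$ on $\operatorname{Re}\zeta>0$, then*
$$
\Big|\frac1{2\pi}\int G(1+\iota y)w(1+\iota y)\,dy-G(1/t)\Big|\le e^{-\ell/t}.
$$
*Moreover, $|w(1+\iota y)|\lesssim e^{\ell-y^2}$.*

*Proof* In the right half-plane, $w$ has one pole, at $1/t$, with residue $1$. It has Gaussian decay in vertical strips. Move the line of integration to $\operatorname{Re}\zeta=x\in(0,1/t)$ and let $x\downarrow0$. By dominated convergence, the difference is at most
$$
\frac1{2\pi}\int|w(\iota y)|\,dy\le\frac{e^{-\ell/t}}{2\pi}\int\frac{2/t}{y^2+t^{-2}}\,dy=e^{-\ell/t}.
$$
The last assertion holds because $|\zeta^2-t^{-2}|\ge3/4$ on $\operatorname{Re}\zeta=1$. □

We now prove the theorem. We may assume $\eta\le1$. Set $\Delta_{cc}=\Delta$ by convention. Let $E_1$ denote expectation given the observations used in Step 1.

*Preliminary bounds.* Expanding $D_{cj}$ as in (6) gives
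$$
E\{(D_{cj}/\Delta_{cj}-1)^2\}\lesssim\rho/m_0+\tau/(m_0^2\Delta^2)\le\eta .
$$
Hence the event $\mathcal G$ that $D_{cj}/\Delta_{cj}\in[1/2,2]$ for all $j\ne c$ fails with probability $O(\eta)$. On $\mathcal G$, we have $|b_i|\lesssim\|\boldsymbol\omega\|/\Delta_{ci}$ for all $i$.

By Chebyshev's inequality, $P(M_i>m-2m_0)\le m/m_0^2\le\eta$. We include the indicators of these exceptional events in $\varepsilon_3$. We may then work on $\mathcal G$ and suppose that the observations $\boldsymbol x_{i,2m_0+l}$ are available for all $l\ge1$. It suffices to bound (3), since truncation to $[0,1]$ preserves both asserted inequalities.

Let $\boldsymbol x\sim\pi_c$ and $\boldsymbol x'\sim\pi_i$ be independent of each other and of the pilot. Write $g_i=g_i^\circ+r_i$, where $g_i^\circ=(\boldsymbol x-\boldsymbol\mu_c)^T(\boldsymbol x'-\boldsymbol\mu_i)$. With $\boldsymbol d=\boldsymbol d_{im_0}$ and $\boldsymbol\delta=\boldsymbol\mu_c-\boldsymbol\mu_i$,
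$$
r_i=-(\boldsymbol x-\boldsymbol\mu_c)^T\boldsymbol d+(\boldsymbol\delta-\boldsymbol d)^T(\boldsymbol x'-\boldsymbol\mu_i)-\boldsymbol\delta^T\boldsymbol d+U_{im_0}.
$$
Therefore
$$
E(r_i^2)\lesssim\tau/m_0+\rho\Delta_{ci}^2\lesssim m\eta\Delta_{ci}^2. \tag{8}
$$

Each factor of $F$ equals $\int_{\gamma/2}^{2/\gamma}\chi_1(sv_j)\,ds/s$, where $\chi_1(v)=v\chi'(v)$ is smooth with compact support. Dilation does not change the $L^1$ norm of a Fourier transform. It follows that
$$
\int|\widehat F|\lesssim\{\log(1/\gamma)\}^{k-1},\qquad\int(1+\|\boldsymbol\omega\|)^2|\widehat F|\lesssim\gamma^{-3}. \tag{9}
$$
Also, $F$ is Lipschitz with constant $O(1/\gamma)$.

*Reduction to Poisson sums.* Let $\boldsymbol x^*_{il}$, $l\ge1$, be training observations independent of the pilot. A star marks statistics computed from them. Put
$$
W_j=\{Y_j^*(\boldsymbol x_0|n_j)-Y_c^*(\boldsymbol x_0|n_c)\}/D_{cj}.
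$$
We have $0\le F\le1$, and $F(\boldsymbol W)=0$ when $\boldsymbol x_0$ is misclassified. On $\mathcal G$, we have $F(\boldsymbol W)=1$ when $\gamma<V_j\le1/(2\gamma)$ for all $j$. By (7) and Markov's inequality,
$$
e_c(\boldsymbol n)\le1-E_1F(\boldsymbol W)\le e_c(\boldsymbol n;\gamma)+\varepsilon_2. \tag{10}
$$

Define
$$
Z_i(q)=Y_i(\boldsymbol x_0|m_0)-\frac2{n_i}\sum_{l=1}^qg_i(\boldsymbol x_0,\boldsymbol x_{il}^*).
$$
By (6),
$$
Y_i^*(\boldsymbol x_0|n_i)-Z_i(n_i)=U_{in_i}^*+U_{im_0}-2\boldsymbol d_{im_0}^T\boldsymbol d_{in_i}^* .
$$
The second moment of this difference is $O(\tau/m_0^2)=O(\eta\Delta^2)$.

Let $P_i$ be independent Poisson variables with means $n_i$. Given $\boldsymbol x_0$ and the pilot, the summands in $Z_i$ are i.i.d., and $g_i^\circ$ has mean zero. Since $E|P_i-n_i|\le n_i^{1/2}$ and $\operatorname{Var}(P_i)=n_i$, we obtain from (8) that
$$
E\{Z_i(P_i)-Z_i(n_i)\}^2\lesssim\tau/m^{3/2}+E(r_i^2)/m\lesssim\eta^{1/2}\Delta_{ci}^2.
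$$
Put $\widetilde W_j=\{Z_j(P_j)-Z_c(P_c)\}/D_{cj}$. The Lipschitz bound for $F$ gives
$$
E\{1_{\mathcal G}|E_1F(\boldsymbol W)-E_1F(\widetilde{\boldsymbol W})|\}\lesssim\gamma^{-1}\eta^{1/4}. \tag{11}
$$

*Bias.* Let $G_{\boldsymbol\omega}=E_1\widehat G_{\boldsymbol\omega}$. Since the $M_i$ are Poisson,
$$
G_{\boldsymbol\omega}(\zeta)=\int\exp\Big(\iota\sum_ib_iY_i(\boldsymbol x|m_0)-\sum_i\frac{n_i}t\int[1-f_\zeta\{\theta_i(\boldsymbol x,\boldsymbol x')\}]\,\pi_i(d\boldsymbol x')\Big)\pi_c(d\boldsymbol x).
$$
By Lemma 1(a), this function is analytic and bounded by one on $\operatorname{Re}\zeta>0$. By Lemma 1(b), $G_{\boldsymbol\omega}(1/t)=E_1\exp(\iota\boldsymbol\omega^T\widetilde{\boldsymbol W})$. Lemma 2 and (9) now give
$$
\Big|\frac1{2\pi}\iint\widehat F(\boldsymbol\omega)w(1+\iota y)G_{\boldsymbol\omega}(1+\iota y)\,dy\,d\boldsymbol\omega-E_1F(\widetilde{\boldsymbol W})\Big|\le\varepsilon_1. \tag{12}
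$$

*Variance.* Fix $\zeta=1+\iota y$, so that $|\Psi|=1$. Let $H=\int\Psi\,d\pi_c$. Then $E_1H=G_{\boldsymbol\omega}$ and $E_1|\widehat G_{\boldsymbol\omega}-H|^2\le1/m_0$.

We use the Poincaré inequality for a Poisson process $\Pi$ with intensity measure $\nu$ (Last and Penrose 2017, Theorem 18.7). It states that a square-integrable functional satisfies
$$
\operatorname{Var}H(\Pi)\le E\int|H(\Pi+\delta_z)-H(\Pi)|^2\,\nu(dz).
$$
The observations in the product defining $\Psi$ form independent Poisson processes with intensities $(n_i/t)\pi_i$. Hence
$$
E_1|H-G_{\boldsymbol\omega}|^2\le\sum_i\frac{n_i}tE_1\int\Big|\int\Psi(\boldsymbol x)[f_\zeta\{\theta_i(\boldsymbol x,\boldsymbol x')\}-1]\,\pi_c(d\boldsymbol x)\Big|^2\pi_i(d\boldsymbol x').
$$
With $\theta_i^\circ=-2b_ig_i^\circ/n_i$, Taylor's formula gives
$$
|f_\zeta(\theta_i)-1-f_\zeta'(0)\theta_i^\circ|\le\|f_\zeta''\|_\infty(\theta_i^\circ)^2+\|f_\zeta'\|_\infty|\theta_i-\theta_i^\circ|.
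$$

For the linear term, let $\boldsymbol q=\int\Psi(\boldsymbol x)(\boldsymbol x-\boldsymbol\mu_c)\pi_c(d\boldsymbol x)$. Schwarz's inequality gives $\|\boldsymbol q\|^2\le\lambda$, so that
$$
\int|\boldsymbol q^T(\boldsymbol x'-\boldsymbol\mu_i)|^2\pi_i(d\boldsymbol x')\le\lambda^2 .
$$
For the quadratic term, $\int(g_i^\circ)^2d\pi_c=(\boldsymbol x'-\boldsymbol\mu_i)^T\boldsymbol\Sigma_c(\boldsymbol x'-\boldsymbol\mu_i)$, whose second moment is at most $\tau^2$. The last term is controlled by $E_1(r_i^2)$.

Using Lemma 1(c) and $n_i\ge m$, we obtain on $\mathcal G$
$$
E_1|\widehat G_{\boldsymbol\omega}-G_{\boldsymbol\omega}|^2\lesssim t^3(2+|y|)^8(1+\|\boldsymbol\omega\|)^4\Big\{\frac1{m_0}+\frac{\lambda^2}{m\Delta^2}+\frac{\tau^2}{m^3\Delta^4}+\sum_i\frac{E_1(r_i^2)}{m\Delta_{ci}^2}\Big\}.
$$
By (8), the expression in braces has expectation $O(\eta)$. By (9) and the bound on $w$, replacing $G_{\boldsymbol\omega}$ by $\widehat G_{\boldsymbol\omega}$ in (12) therefore changes the integral by $O(\gamma^{-3}t^{3/2}e^\ell\eta^{1/2})$ in $L^1$ on $\mathcal G$. Combining this with (10)–(12) proves the theorem. □

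### 6.2 Proofs of Theorem 2 and Corollary 1

*Upper bound.* Let $L\to\infty$. Take $t=N/(m-3m_0)$ and $\ell=(1/2-\epsilon)\log R$, with $\epsilon\in(0,1/4)$ fixed. Since $N/m\to\infty$, we have $L=o(\log R)$ and hence $\gamma^{-3}=R^{o(1)}$. Theorem 1 and (4) give
$$
\varepsilon_1=e^{-\{1-2\epsilon+o(1)\}L},\qquad\varepsilon_2=O(e^{-4L}),\qquad E(\varepsilon_3)\le R^{-\epsilon+o(1)}=o(e^{-L}).
$$
Letting $\epsilon\to0$ sufficiently slowly gives the upper bound in (i).

*Method for the lower bound.* It suffices to take $k=2$. Further classes can be point masses placed far away on new coordinate axes. This changes $e_1(N)$ and $e_1(N;\gamma)$ arbitrarily little and preserves (B-i)–(B-iii).

We use two priors on the populations. Suppose that the resulting laws of the pilot are at total variation distance $o(1)$. Suppose also that, with probability tending to one, the populations lie in the class and the interval $[e_1(N),e_1(N;\gamma)]$ lies above $\bar e+d/2$ under one prior and below $\bar e-d/2$ under the other. Any estimator then falls on the wrong side of $\bar e$ with probability at least $1/2-o(1)$ under one of the priors. Hence
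$$
\mathcal R_\gamma\ge\{1/4-o(1)\}d. \tag{13}
$$

The priors are oscillating perturbations, as in deconvolution (Fan 1991). Let $h$ be the probability density proportional to $(1+\xi^2)^{-10}$, and let
$$
B(\xi)=c_0\{\sin(\xi/20)/(\xi/20)\}^{20}.
$$
Since $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, we can fix $c_0>0$ so that
$$
|B(\xi+\iota v)|\le e^{|v|}h(\xi)\quad\text{for all real }\xi,v. \tag{14}
$$
The transform $\widetilde B(\omega)=\int B(\xi)\cos(\omega\xi)\,d\xi$ is a positive multiple of a convolution of uniform densities. It is nonnegative and vanishes outside $[-1,1]$.

*The populations.* From here on, $t=N/m$. Put
$$
\Omega=2+(2L)^{1/2},\qquad\Lambda=(N/R)^{1/2},\qquad a=\sigma(R\Lambda)^{1/2},\qquad\beta=\tfrac12(1+h_2/\Lambda),
$$
where $h_2=\int\xi^2h(\xi)\,d\xi$ and $0<\sigma\le(1+L)^{-1/2}$. Note that $\Lambda\ge t^{1/2}\to\infty$.

Let $\xi_1,\dots,\xi_R$ be i.i.d. with density $h_\pm(\xi)=h(\xi)\pm B(\xi)\sin(\Omega\xi)$. Both densities have second moment $h_2$. Let $\boldsymbol v_0,\dots,\boldsymbol v_R$ be orthonormal, and put $\boldsymbol u=(\Lambda/N)^{1/2}\sum_{j\ge1}\xi_j\boldsymbol v_j$. Define the populations as follows.

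- $\pi_1$ is the law of $s(a\boldsymbol v_J+\beta\boldsymbol v_0)$, where $s$ is a random sign and $J$ is independent and uniform on $\{1,\dots,R\}$.
- $\pi_2$ is normal with mean $\boldsymbol v_0+\boldsymbol u$ and covariance matrix $\Lambda\sum_{j\ge1}\boldsymbol v_j\boldsymbol v_j^T$.

Let $\mathcal E$ be the event that $|R^{-1}\sum_j\xi_j^2-h_2|\le R^{-1/3}$ and that the empirical distribution function of the $\xi_j$ is uniformly within $R^{-1/3}$ of its expectation. By the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, $P(\mathcal E)\to1$ under either prior.

We have $\Delta=1+(R\Lambda)^{-1}\sum_j\xi_j^2$. Thus, on $\mathcal E$, we have $|\Delta-2\beta|\le R^{-1/3}$ and eventually $1\le\Delta\le2$. The two quadratic forms in $\rho$ are $R^{-1}\sum_j(\beta+\sigma\xi_j)^2$ and $R^{-1}\sum_j\xi_j^2$, which are bounded. Also $\lambda\lesssim\Lambda$, and
$$
\tau\le\lambda\max_i(E\|\boldsymbol x_i-\boldsymbol\mu_i\|^4)^{1/2}\lesssim R\Lambda^2=N .
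$$
Hence the populations belong to $\mathcal P(N,R)$ on $\mathcal E$.

*The pilot does not distinguish the priors.* The population $\pi_1$ is the same under both priors. The pilot mean from $\pi_2$ is sufficient, and it amounts to independent observations from $N(\xi_j,t)$, $j=1,\dots,R$.

Let $\phi_t$ be the $N(0,t)$ density. Shift the path of integration by $\iota v$ with $v=t(\Omega-1)$. By (14),
$$
\Big|\int B(\xi)e^{\iota\Omega\xi}\phi_t(y-\xi)\,d\xi\Big|\le e^{v-\Omega v+v^2/(2t)}(h*\phi_t)(y)=e^{-t(\Omega-1)^2/2}(h*\phi_t)(y).
$$
Since $t(\Omega-1)^2\ge t+\log R$, the $\chi^2$ divergence of $h_\pm*\phi_t$ from $h*\phi_t$ is at most $e^{-t}/R$. For the $R$-fold products it is at most $\exp(e^{-t})-1\to0$. The two laws of the pilot are therefore at total variation distance $o(1)$.

*The misclassification rates differ.* For later use we allow any $n_1,n_2\ge m$. Let $\boldsymbol x_0=s(a\boldsymbol v_J+\beta\boldsymbol v_0)$. By (6), $Y_2-Y_1=X+T$, where
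$$
\begin{aligned}
X&=2\beta(1-s)-2s\sigma(\xi_J+W),\qquad W=(a/\sigma)\boldsymbol v_J^T(\boldsymbol d_{2n_2}-\boldsymbol d_{1n_1}),\\
T&=\Delta-2\beta+2s\beta\boldsymbol v_0^T\boldsymbol d_{1n_1}+2\boldsymbol u^T\boldsymbol d_{2n_2}+U_{2n_2}-U_{1n_1}.
\end{aligned}
$$
On $\mathcal E$, we have $E(T^2|\boldsymbol\xi)\lesssim z^3$, where $z^3=R^{-2/3}+1/n_{\min}+N/n_{\min}^2$. The variable $W$ is independent of $(s,J,\boldsymbol\xi)$ and has characteristic function
$$
\varphi(\omega)=\exp\Big(-\frac{N\omega^2}{2n_2}\Big)\Big[1-\frac{1-\cos\{\omega a^2/(\sigma n_1)\}}R\Big]^{n_1}\ge0 .
$$

Write $P_\pm$ for probability averaged over the prior. As a function of $\xi_J$, the probability $P(X\le x|\xi_J)$ is the average of two monotone functions with values in $[0,1]$. Hence, on $\mathcal E$,
$$
|P(X\le x|\boldsymbol\xi)-P_\pm(X\le x)|\le R^{-1/3}\quad\text{for all }x\text{ and }\boldsymbol n .
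$$
Under $P_\pm$, the density of $X$ is $O(1/\sigma)$. Moreover, $P(|T|\ge z|\boldsymbol\xi)\lesssim z$. Consequently, on $\mathcal E$ and for all $\boldsymbol n$,
$$
|e_1(\boldsymbol n)-P_\pm(X\le0)|+|e_1(\boldsymbol n;\gamma)-P_\pm(X\le0)|\lesssim(\gamma+z)/\sigma. \tag{15}
$$

Put $\kappa=2\beta/\sigma\ge1$. By Fourier inversion,
$$
P(X\le0|\xi_J=\xi)=\frac{P(\xi+W\ge0)+P(\xi+W\le-\kappa)}2=\frac12+\frac1{2\pi}\int_0^\infty\frac{\sin\omega\xi-\sin\omega(\xi+\kappa)}\omega\,\varphi(\omega)\,d\omega .
$$
Integrating against $h_\pm$ gives $P_\pm(X\le0)=\bar e(\boldsymbol n)\pm d(\boldsymbol n)$, where, with $\xi\sim h$,
$$
\bar e(\boldsymbol n)=\frac14+\frac12P(\xi+W\le-\kappa),\qquad d(\boldsymbol n)=\frac1{4\pi}\int_{\Omega-1}^{\Omega+1}\widetilde B(\omega-\Omega)(1-\cos\kappa\omega)\frac{\varphi(\omega)}\omega\,d\omega\ge0. \tag{16}
$$

Now take $n_1=n_2=N$. For $0\le\omega\le\Omega+1$, the quantity $\sigma^2\omega^2$ is bounded by an absolute constant. Hence
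$$
\varphi(\omega)\ge e^{-\omega^2/2}\{1-\sigma^2\omega^2/(2N)\}^N\gtrsim e^{-(\Omega+1)^2/2}.
$$
Also,
$$
\int\widetilde B(\omega-\Omega)(1-\cos\kappa\omega)\,d\omega=2\pi\{B(0)-B(\kappa)\cos\kappa\Omega\},
$$
which is bounded away from zero for $\kappa\ge1$. Thus, uniformly in $\sigma$,
$$
d(N)\gtrsim\frac{e^{-(\Omega+1)^2/2}}{\Omega+1}=\exp\{-L-O(1+L^{1/2})\}. \tag{17}
$$

Take $\sigma=(1+L)^{-1/2}$. Here $z\lesssim R^{-2/9}$, so the right side of (15) is $o\{d(N)\}$ in both (i) and (ii). The lower bounds follow from (13) and (17).

*Proof of Corollary 1.* If $N=o(m\log R)$, apply Theorem 1 and (4) with $t=4N/m$ and the choice (5). Otherwise $L=O(1)$ along a subsequence, and part (ii) applies. □

### 6.3 Proof of Theorem 3

Let $t=N/m$, so that $\log N=O(t)$. Fix a constant $\Omega\ge2$ such that $Ne^{-t(\Omega-1)^2/8}\to0$. Let $\xi_1,\dots,\xi_N$ be i.i.d. with density $h(\xi)\pm B(\xi)\cos(\Omega\xi)$. These are probability densities because $\widetilde B(\Omega)=0$.

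Let $\boldsymbol v_0,\dots,\boldsymbol v_N$ be orthonormal. Let $\pi_1$ be uniform on $\{\pm N^{1/2}\boldsymbol v_j:1\le j\le N\}$. Let $\pi_2$ be the law of $\boldsymbol v_0+N^{1/2}\sum_{j\ge1}A_j\boldsymbol v_j$. Here the $A_j$ are independent, and each is the difference of two independent Poisson variables with mean $\xi_j^2/(2N)$.

Then $\Delta=1$ and $\rho=0$. On the span of $\boldsymbol v_1,\dots,\boldsymbol v_N$, the covariance matrices are $\boldsymbol I_N$ and $\operatorname{diag}(\xi_j^2)$. With probability tending to one, $\max_j\xi_j^4\le N^{1/4}$, and the even empirical moments of the $\xi_j$ up to order eight lie between positive absolute constants. Since $E(A_j^4)=\xi_j^2/N+3\xi_j^4/N^2$, it follows that $\tau\lesssim N$ and that the populations belong to $\mathcal P_0$.

The pilot can be generated from independent Poisson totals with means $\xi_j^2/t$, by allocating signs and observation indices at random. Let $p_q(x)=e^{-x}x^q/q!$. Then
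$$
|p_q\{(\xi+\iota v)^2/t\}|=e^{2v^2/t}p_q\{(\xi^2+v^2)/t\}.
$$
Shifting the path by $\iota v$ with $v=t(\Omega-1)/4$ and using (14), we obtain
$$
\sum_{q\ge0}\Big|\int B(\xi)e^{\iota\Omega\xi}p_q(\xi^2/t)\,d\xi\Big|\le e^{v-\Omega v+2v^2/t}=e^{-t(\Omega-1)^2/8}.
$$
Summing over the $N$ coordinates shows that the two laws of the pilot are at total variation distance $o(1)$.

For $\boldsymbol x_0=\pm N^{1/2}\boldsymbol v_J$, (6) gives $Y_2-Y_1=1-2Z+U_{2N}-U_{1N}$, where $Z=\boldsymbol x_0^T(\boldsymbol d_{2N}-\boldsymbol d_{1N})$ is symmetric and integer-valued. Since $E(U_{iN}^2)\lesssim1/N$, both $e_1(N)$ and $e_1(N;\gamma)$ equal $\{1-P(Z=0|\boldsymbol\xi)\}/2+O(1/N)$. By Fourier inversion,
$$
P(Z=0|\boldsymbol\xi)=\frac1N\sum_{j=1}^N\frac1\pi\int_0^\pi e^{-\xi_j^2(1-\cos\theta)}\Big(1-\frac{1-\cos\theta}N\Big)^Nd\theta .
$$
This average is within $o_p(1)$ of its prior mean. The difference of the two prior means converges to
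$$
\frac2\pi\int_0^\pi e^{-(1-\cos\theta)}\int B(\xi)\cos(\Omega\xi)e^{-\xi^2(1-\cos\theta)}\,d\xi\,d\theta .
$$
For $\theta>0$, the inner integral is the convolution of $\widetilde B\ge0$ with a normal density, evaluated at $\Omega$. The limit is therefore positive, and (13) completes the proof. □

### 6.4 Proof of Theorem 4

For large $m$, every candidate $\boldsymbol n$ satisfies (2). There are at most $t^k$ candidates. By (4) and (5), $\varepsilon_1\to0$ and $E(\varepsilon_3)\le R^{-1/4+o(1)}$. Hence the maximum of $\varepsilon_3$ over all candidates and classes is $o_p(1)$. The left inequality in Theorem 1 gives (i).

For (ii), put $n_i=m\lceil C_i/m\rceil$. This is a candidate, and $\varepsilon_2\to0$ for it by (B-i) and (B-ii). Couple the training samples of sizes $C_i$ and $n_i$ by nesting them. Then $\boldsymbol d_{in_i}-\boldsymbol d_{iC_i}$ has covariance matrix $(1/C_i-1/n_i)\boldsymbol\Sigma_i$. By (6), the two versions of $V_j$ differ in mean square by $O(m/C_{\min})=o(1)$. Hence
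$$
e_i(\boldsymbol n;\gamma)\le e_i(\boldsymbol C;\epsilon)+o(1)\le\alpha_i-\epsilon+o(1).
$$
By the right inequality in Theorem 1, $\widehat e_i(\boldsymbol n)\le\alpha_i$ for all $i$ with probability tending to one. In that case $\sum_iN_i\le\sum_in_i\le\sum_iC_i+km$. □

### 6.5 Proof of Theorem 5

We use the populations of Sect. 6.2. Here $L=O(1)$. By (17), $d(N)\ge4\epsilon_0$ for a constant $\epsilon_0\in(0,1/16)$ that does not depend on $\sigma$.

At $n_1=n_2=N$ we have $\operatorname{Var}(W)\le2$, so (16) gives $\bar e(N)\le1/4+O(\sigma^2)$. Fix $\sigma$ small, and then fix $\epsilon\le\epsilon_0$ small. By (15), under $h_-$ and on $\mathcal E$, we eventually have $e_1(N;\epsilon)\le1/4-3\epsilon_0$. Put $\alpha_1=1/4-2\epsilon_0$.

For $\boldsymbol x_0\in\pi_2$, (6) gives on $\mathcal E$
$$
Y_1-Y_2=\Delta+2(\boldsymbol x_0-\boldsymbol\mu_2)^T(\overline{\boldsymbol x}_{2N}-\overline{\boldsymbol x}_{1N})+o_p(1).
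$$
Given the training samples, the second term is centred normal, and its variance has bounded expectation. Thus $e_2(N;1/2)$ stays below a constant smaller than $1/2$. After decreasing $\epsilon$ if necessary, we can choose $\alpha_2<1/2$ so that $(N,N)$ is $\epsilon$-sufficient under $h_-$ on $\mathcal E$.

Since $N=o(m^2)$, we have $z\to0$ uniformly in $n_1,n_2\ge m$. Under $h_+$ and on $\mathcal E$, (15) and (16) therefore give
$$
e_1(\boldsymbol n)\ge1/4-o(1)>\alpha_1+\epsilon\quad\text{for all }n_1,n_2\ge m.
$$
So the first supremum in the theorem is at least $P_+(\text{the procedure does not stop})-o(1)$. The second is at least $P_-(\text{the procedure stops})-o(1)$. The two laws of the pilot are at total variation distance $o(1)$, so the sum is at least $1-o(1)$. □

## References

Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, *66*, 983–1010.

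Aoshima, M., Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Annals of the Institute of Statistical Mathematics*, *71*, 473–503.

Chan, Y.-B., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, *96*, 469–478.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, *19*, 1257–1272.

Good, I. J., Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, *43*, 45–63.

Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, *31*. arXiv:1805.01626.

Last, G., Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge: Cambridge University Press.

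Mukherjee, S., Tamayo, P., Rogers, S., Rifkin, R., Engle, A., Campbell, C., Golub, T. R., Mesirov, J. P. (2003). Estimating dataset size requirements for classifying DNA microarray data. *Journal of Computational Biology*, *10*, 119–142.

Orlitsky, A., Suresh, A. T., Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, *113*, 13283–13288.

Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Valiant, G., Valiant, P. (2016). Instance optimal learning of discrete distributions. *Proceedings of the 48th ACM Symposium on Theory of Computing*, 142–155.

Viering, T., Loog, M. (2023). The shape of learning curves: A review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *45*, 7799–7819.
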